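# On Joint Communication and Channel Discrimination with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends a message to a receiver while a sensor, which knows the message, identifies which of finitely many memoryless channels produces its observations. Wu and Joudeh found the trade-off between rate and discrimination exponent for two channels without feedback. We determine the trade-off when the sensor's observations are fed back to the transmitter, assuming fixed-length codes, finite alphabets, and distinct, strictly positive sensing channels. For any finite number of channels, under a pathwise or an expected cost constraint, the region is expressed through the exponent of discrimination without a message, which is the limit of an explicit recursion. For two channels and positive exponents, under an expected cost constraint or none, we evaluate the optimal rate as an integral of single-letter optimizations. Under either constraint, feedback strictly increases the rate at every positive exponent at which the optimal rate of Wu and Joudeh is below capacity.

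## I. Introduction

A transmitter conveys a message $M$ in $n$ channel uses. Each input $X_i$ produces an output $Z_i$ at a receiver and an echo $Y_i$ at a sensor, through channels $U_\theta$ and $W_\theta$ respectively. The parameter $\theta$ is fixed and unknown. The receiver must decode $M$, and the sensor, which knows $M$, must identify $\theta$.

When the sensor and the transmitter are one device, as in monostatic radar, $X_i$ may depend on the earlier echoes. This paper determines what such feedback is worth.

### A. Related work

Extending a result of Joudeh and Willems [2], Wu and Joudeh [1] solved the problem without feedback for a binary parameter and $U_0=U_1=U$. A rate $R$ and an exponent $E$ of the larger discrimination error are achievable exactly when
$$R\le I(P,U),\qquad E\le C(W_0\|W_1|P)\tag{1}$$
for some input distribution $P$ meeting the cost constraint. Here $C$ is the conditional Chernoff information. Later work without feedback covers unequal exponents [3], [5], larger parameter sets [4], strong converses [6] and quantum outputs [7].

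The closest result with feedback is due to Chang, Wang, Erdoğan and Bloch [4, Theorem 6]. Their transmitter first learns $\theta$ and then selects a code. Without a cost constraint, this achieves
$$R\le\min_\theta I(P_\theta,U_\theta),\qquad E\le \min_\theta\min_{\theta'\ne\theta''}C(W_{\theta'}\|W_{\theta''}|P_\theta)\tag{2}$$
for any distributions $(P_\theta)$. They leave the exact region open. In the setting of [1], the bound (2) reduces to (1). For i.i.d. states and a distortion criterion, feedback does not enlarge the region [8]. Variable-length models are studied in [9], [10].

Without a message or a cost constraint, Hayashi [11] showed that feedback does not improve the exponents for two channels. It can improve them for more than two [12]. The optimal exponent is then described by the batched games of Komiyama, Tsuchiya and Honda [13] and the differential game of Vijayan [14].

### B. Contribution

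We prove matching achievability and converse results for the feedback problem, under the assumptions of Section II.

- Theorem 2 gives the region for any finite parameter set, with one exponent per parameter value, under a pathwise or an expected cost constraint. It is stated in terms of a limit $v$ of an explicit recursion, and is not single-letter in general.
- Theorem 3 evaluates the region for a binary parameter and positive exponents, under an expected cost constraint or none. The input distribution in the resulting formula varies over the block.
- Corollary 1 shows that, at positive exponents, both (1) and (2) are strictly improved wherever their rate is below the worst-case capacity.

The gain can be large. For the on-off example of [1] with noise parameters $0.1$ and no cost constraint, the exponent at capacity rises from $0.255$ to more than $0.499$. The rate at the best exponent rises from zero to more than $97\%$ of capacity.

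The gain arises because the two tasks depend on different events. Vanishing decoding error concerns only typical echoes, whereas the exponent is decided by rare ones. Our transmitter therefore communicates while the echoes look typical, and otherwise drops the message and only probes. The converse shows that every code must keep such a rescue possible throughout the block.

Reserving extra sensing effort for rare events is an idea used by Lalitha and Javidi [15], whose tests take additional samples. Here the blocklength is fixed, and the effort is taken from the message. Our training phase follows [4]. The proofs also use the auxiliary-channel method of [16] and a variant of the Tomić–Weyl majorization inequality [17].

### C. Notation

Logarithms are natural, $\|\cdot\|$ is the maximum norm, and $\mathbf 1$ is the all-ones vector. We write $I(P,U)$ for mutual information, $D(W\|V|P)$ for conditional divergence, and $b(P)=\sum_xP(x)b(x)$. A letter $x$ in place of $P$ denotes a point mass. For $s\in[0,1]$, let
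$$c_{\theta\theta'}(s|P)=-\sum_xP(x)\log\sum_yW_\theta(y|x)^{1-s}W_{\theta'}(y|x)^s,$$
so that $C(W_\theta\|W_{\theta'}|P)=\max_sc_{\theta\theta'}(s|P)$. We use the standard identity
$$c_{\theta\theta'}(s|x)=\min_Q\big\{(1-s)D(Q\|W_\theta(\cdot|x))+sD(Q\|W_{\theta'}(\cdot|x))\big\}.\tag{3}$$
In particular, $c_{\theta\theta'}(s|P)\le sD(W_\theta\|W_{\theta'}|P)$.

## II. Problem Setting

The sets $\mathcal X,\mathcal Y,\mathcal Z,\Theta$ are finite, with $|\Theta|\ge2$. Given $\theta$, the channel $P^\theta_{YZ|X}$ is memoryless, with marginals $W_\theta(y|x)$ and $U_\theta(z|x)$. The two outputs may be correlated. We assume that the $W_\theta$ are distinct and, as in [1], that all their entries are positive.

The cost function $b\ge0$ has minimum zero, and the budget is $B>0$. Subtracting $\min b$ brings any budget above the least cost to this form. The choice $b\equiv0$ removes the constraint.

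### A. Codes and error probabilities

A code of length $n$ consists of a message set $\mathcal M_n$, encoders $X_i=f_i(M,Y^{i-1})$, a decoder $\varphi(Z^n)$ and a test $\psi(M,Y^n)$. Its error probabilities are
$$P_{\mathrm e,n}=\max_{m,\theta}\mathbb P_\theta[\varphi\ne m\mid M=m],\qquad \varepsilon_{\theta,n}=\max_m\mathbb P_\theta[\psi\ne\theta\mid M=m].$$
With $S_i=\sum_{r\le i}b(X_r)$, we consider two cost constraints.

- *Pathwise:* $S_n\le nB$ for every message and echo sequence.
- *Expected:* $\mathbb E_\theta[S_n\mid M=m]\le nB$ for every $m$ and $\theta$.

For encoders that ignore the feedback, both coincide with the constraint of [1].

### B. Rate-exponent region

**Definition 1.** A pair $(R,\mathbf E)\in\mathbb R_+\times\mathbb R_+^\Theta$ is achievable if some sequence of codes has $P_{\mathrm e,n}\to0$ and
$$\liminf_n\tfrac1n\log|\mathcal M_n|\ge R,\qquad \liminf_n-\tfrac1n\log\varepsilon_{\theta,n}\ge E_\theta\quad\text{for all }\theta.$$
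The closure of the set of achievable pairs is $\mathcal R_{\mathrm p}$ under the pathwise constraint and $\mathcal R_{\mathrm e}$ under the expected constraint.

Thus $\mathcal R_{\mathrm p}\subseteq\mathcal R_{\mathrm e}$, with equality when $b\equiv 0$. The maximum error criterion of [1] corresponds to $\mathbf E=E\mathbf 1$.

### C. Strategies and likelihood ratios

A *strategy* chooses each input as a function of the earlier echoes. It has *budget* $\beta$ if its total cost is at most $\beta$ on every path. Define the vectors
$$L_i^\theta=\Big(\sum_{r\le i}\log\frac{W_{\theta'}(Y_r|X_r)}{W_\theta(Y_r|X_r)}\Big)_{\theta'\in\Theta},\qquad \Delta_\theta(P)=\big(D(W_\theta\|W_{\theta'}|P)\big)_{\theta'\in\Theta}.$$
Under $\mathbb P_\theta$, the process $L^\theta_i+\sum_{r\le i}\Delta_\theta(X_r)$ is a martingale with bounded increments.

Consider a strategy of length $n$, a test $\psi$, a stopping time $T\le n$ and weights $a\in\mathbb R^\Theta$. Changing measure on $Y^T$ gives, for every $\theta$,
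$$\sum_{\theta'}e^{a_{\theta'}}\mathbb P_{\theta'}[\psi\ne\theta']=\mathbb E_\theta\Big[\sum_{\theta'}e^{(a+L^\theta_T)_{\theta'}}\,\mathbb P_{\theta'}[\psi\ne\theta'\mid Y^T]\Big].\tag{4}$$

## III. Channel Discrimination Exponent

This section collects the facts we need about discrimination without a message. Let
$$J_N(\beta,a)=\min\sum_\theta e^{a_\theta}\mathbb P_\theta[\psi\ne\theta],$$
where the minimum is over tests and over strategies of length $N$ and budget $\beta\ge0$. By linearity, randomization cannot lower this risk. The argument $\beta=\infty$ denotes the same problem with $b\equiv0$.

Let $\Gamma_0(\beta,a)$ be the second largest coordinate of $a$, counted with multiplicity, and let
$$\Gamma_k(\beta,a)=\min_{x:\,b(x)\le\beta}\ \max_{Q}\ \Gamma_{k-1}\Big(\beta-b(x),\ a-\big(D(Q\|W_\theta(\cdot|x))\big)_\theta\Big),$$
where $Q$ ranges over distributions on $\mathcal Y$.

For $\Theta=\{0,1\}$, put $\bar\theta=1-\theta$, and let $c_\theta$ be the least concave majorant on $[0,1]$ of $s\mapsto\max_xc_{\theta\bar\theta}(s|x)$. It is continuous, vanishes at $0$ and $1$, and satisfies $c_1(s)=c_0(1-s)$.

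**Theorem 1.**

(a) The limit
$$v(\tau,\beta,a)=\lim_{n\to\infty}\tfrac1n\log J_{\lfloor n\tau\rfloor}(n\beta,na)$$
exists uniformly on bounded sets of $\tau,\beta\ge0$ and $a$. It is Lipschitz, with constant $1$ in $a$. For a constant $K$ depending only on the channels and on $b$,
$$\big|v(\tau,\beta,a)-\tfrac1k\Gamma_{\lfloor k\tau\rfloor}(k\beta,ka)\big|\le K/k\quad\text{for all }k\ge1.$$

(b) If $\tau b(P)\le\beta$, then
$$v(\tau,\beta,a)\le\max_{\theta\ne\theta'}\min_{s\in[0,1]}\big\{(1-s)a_\theta+sa_{\theta'}-\tau c_{\theta\theta'}(s|P)\big\}.$$

(c) If $\Theta=\{0,1\}$, then for either $\theta$,
$$v(\tau,\infty,a)=\min_{s\in[0,1]}\big\{(1-s)a_\theta+sa_{\bar\theta}-\tau c_\theta(s)\big\}.$$

Theorem 1 is a tool, and we claim no novelty for it. Part (a) adapts the batching argument of [13], [14] to weights and costs. Part (b) is the Chernoff bound, and part (c) is a form of Hayashi's theorem [11].

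### A. Proof of Theorem 1

*1) Regularity.* The function $\log J_N(\beta,a)$ is nondecreasing in $a$, and increases by $\gamma$ when $\gamma\mathbf 1$ is added to $a$. Hence it is 1-Lipschitz in $a$. The same holds for $\Gamma_k$. Also, $J$ is nonincreasing in $N$ and $\beta$.

Let $N\le N'$ and $\beta\le\beta'$. We simulate a strategy for $(N',\beta')$ using the resources $(N,\beta)$. Skip each step whose index exceeds $N$, and each step of positive cost after which the simulated cumulative cost exceeds $\beta$. In a skipped step, give the strategy a fixed symbol $y_0$ as its echo, and send a free letter if the index is at most $N$.

At most $N'-N+1+(\beta'-\beta)/b_+$ steps are skipped, where $b_+$ is the least positive cost. (The last term is absent if $b\equiv0$.) Each skipped step multiplies the probability of a simulated path by at most $1/\min_{\theta,x,y}W_\theta(y|x)$. With monotonicity, this shows that for all arguments,
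$$|\log J_N(\beta,a)-\log J_{N'}(\beta',a')|\le\|a-a'\|+K_1\big(|N-N'|+|\beta-\beta'|+1\big).\tag{5}$$

*2) Part (a).* A *packet* consists of $\ell$ repetitions of one letter. Let $J^\ell_k(\beta,a)$ be the least risk, with weights $\ell a$ and budget $\ell\beta$, among strategies that send $k$ adaptively chosen packets. We claim that, uniformly in $a$,
$$\tfrac1\ell\log J_k^\ell(\beta,a)\to\Gamma_k(\beta,a)\quad\text{as }\ell\to\infty.\tag{6}$$

For $k=0$, the risk is $\sum_\theta e^{\ell a_\theta}-\max_\theta e^{\ell a_\theta}$, which gives (6). For the induction step, condition on the echoes of the first packet, sent with letter $x$. A sequence of type $Q$ has probability $\exp\{-\ell H(Q)-\ell D(Q\|W_\theta(\cdot|x))\}$, and there are $e^{\ell H(Q)+O(\log\ell)}$ such sequences [18, Ch. 2]. The entropy terms cancel. Since the types are polynomially many and become dense, (6) follows.

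Put $k'=(k-|\mathcal X|)_+$ and $\beta'=(\beta-\sum_xb(x))_+$. Then
$$J_{k\ell}(\ell\beta,\ell a)\le J^\ell_k(\beta,a)\le J_{k'\ell}(\ell\beta',\ell a).\tag{7}$$
The first inequality is immediate. For the second, simulate any strategy by keeping a stock of unused echoes for each letter, and sending a new packet when a requested letter is out of stock. At most one packet per letter is left unfinished, so $k$ packets and budget $\ell\beta$ suffice. If $\beta'=0$, only free letters are requested, and if $k'=0$, none are.

Apply (5)–(7) at $(\lfloor k\tau\rfloor,k\beta,ka)$ with $\ell=\lfloor n/k\rfloor$. This gives
$$\limsup_n\Big|\tfrac1n\log J_{\lfloor n\tau\rfloor}(n\beta,na)-\tfrac1k\Gamma_{\lfloor k\tau\rfloor}(k\beta,ka)\Big|\le K/k.$$
As $k$ is arbitrary, the limit exists. The Lipschitz property and the uniformity follow from (5).

*3) Part (b).* With $N=\lfloor n\tau\rfloor$, send each letter $x$ exactly $\lfloor NP(x)\rfloor$ times, and pad with a free letter. Let $u_\theta=e^{na_\theta}\mathbb P_\theta[y^N]$. The risk of the best test is at most $\sum_{\theta\ne\theta'}\sum_{y^N}\min\{u_\theta,u_{\theta'}\}$. Now use $\min\{u_\theta,u_{\theta'}\}\le u_\theta^{1-s}u_{\theta'}^s$.

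*4) Part (c).* An affine function dominates a function exactly when it dominates the least concave majorant. So the minimum in (c) is unchanged if $c_\theta(s)$ is replaced by $\max_xc_{\theta\bar\theta}(s|x)$, and (b) gives the upper bound.

For the lower bound, let $\gamma=\min_s\{(1-s)a_0+sa_1-kc_0(s)\}$ and $u=(a-\gamma\mathbf 1)/k$. Then $(1-s)u_0+su_1\ge c_{01}(s|x)$ for all $s$ and $x$. By (3) and the minimax theorem, each $x$ has a distribution $Q_x$ with $D(Q_x\|W_\theta(\cdot|x))\le u_\theta$ for both $\theta$. Choosing $Q_x$ at every stage gives $\Gamma_k(\infty,a)\ge\gamma$. Part (a) completes the proof. ∎

## IV. Communication-Discrimination Trade-off

A *schedule* is a measurable map $t\mapsto P(t)$ from $[0,1]$ to the distributions on $\mathcal X$. Given $\theta$ and $\mathbf E$, it defines
$$a(t)=\mathbf E-\int_0^t\Delta_\theta(P(u))\,du,\qquad \beta(t)=\begin{cases}B-\int_0^tb(P(u))\,du&\text{(pathwise)},\\ \infty&\text{(expected)}.\end{cases}$$
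We call the schedule *$\theta$-safe* if
$$\int_0^1b(P(t))\,dt\le B\qquad\text{and}\qquad v\big(1-t,\beta(t),a(t)\big)\le0\quad\text{for all }t\in[0,1].\tag{8}$$
The second condition says that, after echoes typical of $\theta$ up to any time $t$, probing alone can still deliver the exponents $\mathbf E$.

**Theorem 2.** In the setting of Section II, and under either cost constraint, a non-negative pair $(R,\mathbf E)$ lies in the rate-exponent region if and only if, for every $\theta$, there is a $\theta$-safe schedule $P^\theta$ with
$$R\le\int_0^1I(P^\theta(t),U_\theta)\,dt.\tag{9}$$
Under the pathwise constraint, the converse holds even if $P_{\mathrm e,n}\to0$ is weakened to $\limsup_nP_{\mathrm e,n}<1$.

Before the proof, we compare the theorem with (1) and (2). Let $R_\theta^\star=\max_{b(P)\le B}I(P,U_\theta)$.

**Corollary 1.** Let $E>0$. Suppose that each $P_\theta$ satisfies $b(P_\theta)\le B$ and $C(W_{\theta'}\|W_{\theta''}|P_\theta)\ge E$ for all $\theta'\ne\theta''$. Then
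$$t_\theta=\max_{\theta'\ne\theta}\frac{E}{D(W_\theta\|W_{\theta'}|P_\theta)}<1,$$
and $(R,E\mathbf 1)\in\mathcal R_{\mathrm p}$ for
$$R=\min_\theta\big\{t_\theta I(P_\theta,U_\theta)+(1-t_\theta)R_\theta^\star\big\}.$$
This rate is strictly larger than $\min_\theta I(P_\theta,U_\theta)$ whenever the latter is below $\min_\theta R^\star_\theta$.

*Proof.* At a maximizing $s$, which is less than $1$, we have $E\le c_{\theta\theta'}(s|P_\theta)\le sD(W_\theta\|W_{\theta'}|P_\theta)$. Hence $t_\theta<1$.

Use $P_\theta$ until time $t_\theta$, and a distribution attaining $R_\theta^\star$ afterwards. Then $\beta(t)\ge(1-t)B$, so Theorem 1(b) applies with $P=P_\theta$ at every time.

Let $t\le t_\theta$. Given a pair $\theta'\ne\theta''$, choose $s$ with $c:=c_{\theta'\theta''}(s|P_\theta)\ge E$. Taking $Q=W_\theta(\cdot|x)$ in (3) gives
$$(1-s)a_{\theta'}(t)+sa_{\theta''}(t)\le E-tc\le(1-t)c.$$
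For $t\ge t_\theta$, every coordinate of $a(t)$ other than the $\theta$-th is non-positive, so $s=0$ or $s=1$ serves for each pair. The schedule is therefore $\theta$-safe, and Theorem 2 applies. ∎

### A. Proof of Theorem 2

#### 1) Achievability

Fix $\eta>0$ and safe schedules $P^\theta$ satisfying (9), with associated functions $a^\theta$ and $\beta^\theta$. Put $P_i^\theta=n\int_{(i-1)/n}^{i/n}P^\theta(t)\,dt$. By concavity, $\sum_iI(P_i^\theta,U_\theta)\ge nR$.

Take $\lceil e^{n(R-2\eta)}\rceil$ messages. For every $m$, $\theta$ and $i\le n$, draw $x_i^\theta(m)$ independently from $P_i^\theta$.

*Encoder and test.* The transmitter first sends each letter $\lceil\sqrt n\rceil$ times and forms the maximum likelihood guess $j$ of the parameter. The guess is correct with probability tending to one. The training echoes are not used again.

A main phase of length $n$ follows, and all time indices below refer to it. The transmitter sends $x^j_1(m),x^j_2(m),\dots$, and after step $i$ it checks whether
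$$\|n\mathbf E+L_i^j-na^j(i/n)\|\le n\eta,\qquad S_i\le n\int_0^{i/n}b(P^j(t))\,dt+n\eta.\tag{10}$$
A violation is called an *alarm*. Let $T$ be the time of the first alarm, or $n$ if there is none. Increments are bounded, so for large $n$ the inequalities (10) hold at $i=T$ with $2\eta$ in place of $\eta$.

After time $T$, the transmitter and the sensor use a strategy and a test attaining
$$J_{n-T}\big(n\beta^j(T/n),\ n\mathbf E+L_T^j\big).\tag{11}$$

*Discrimination error.* By the Lipschitz property in $a$, the uniform convergence in Theorem 1(a), and (8), the quantity (11) is at most $e^{3n\eta}$ on every path for large $n$. Apply (4) to the main phase, with reference parameter $j$. This gives
$$\sum_\theta e^{nE_\theta}\,\mathbb P_\theta[\psi\ne\theta\mid M=m,\ \text{guess}=j]\le e^{3n\eta}.$$
The bound holds for every codebook, every message and every guess, correct or not. Hence $\varepsilon_{\theta,n}\le e^{-n(E_\theta-3\eta)}$.

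*Decoding error.* The receiver looks for a unique message $m$ such that, for some $\theta'$,
$$\prod_{i=1}^n\frac{U_{\theta'}(Z_i|x_i^{\theta'}(m))}{(P_i^{\theta'}U_{\theta'})(Z_i)}\ge e^{n(R-\eta)}.\tag{12}$$
The product is taken to be zero if a denominator vanishes.

Fix the true $\theta$ and $m$, and average over codebooks. Couple the system with an ideal one that sends $x^\theta(m)$ throughout the main phase. In the ideal system, the triples $(X_i,Y_i,Z_i)$ are independent, and
$$\mathbb E[n\mathbf E+L_i^\theta]=na^\theta(i/n),\qquad \mathbb E[S_i]=n\int_0^{i/n}b(P^\theta(t))\,dt.$$
By Kolmogorov's maximal inequality, (10) holds with $j=\theta$ for all $i$, with probability tending to one. For $\theta'=\theta$, the logarithm of the product in (12) has mean at least $nR$ and variance $O(n)$, because the alphabets are finite. So (12) also holds with probability tending to one. The two systems agree when the guess is correct and no alarm occurs.

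The codewords of any other message are independent of the actual $Z^n$. Given $Z^n$, each of their products in (12) has mean at most one. By Markov's inequality, some wrong message passes with probability at most $|\Theta|e^{-n\eta}$.

Call a wrong guess, an alarm or a decoding error a *failure*. The failure probability, summed over $\theta$ and averaged over codebooks and messages, tends to zero. Choose a codebook that is no worse than average, and keep the better half of the messages. The failure probability then vanishes uniformly in $m$ and $\theta$.

*Cost.* Training costs $O(\sqrt n)$. Under the pathwise constraint, the main phase costs at most $S_T+n\beta^j(T/n)\le n(B+2\eta)$. Under the expected constraint, it costs at most $n(B+\eta)$ if there is no alarm, and at most $n\max b$ otherwise. In each case, the relevant total cost is at most $n(B+3\eta)$ for large $n$.

Given a large blocklength $n'$, take $n=\lfloor n'B/(B+3\eta)\rfloor$ and pad the code with a free letter to length $n'$. The padded code meets the budget $n'B$. Letting $\eta\to0$ shows that $(R,\mathbf E)$ lies in the region.

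#### 2) Converse

Let $(R,\mathbf E)$ be achievable. Fix $\theta$, an integer $k$ and $\eta\in(0,1)$. We work under $\mathbb P_\theta$ with $M$ uniform. Cut the block at the times $n_j=\lfloor jn/k\rfloor$, and let $\hat{\mathsf P}_j$ be the random type of the inputs in the $j$-th piece. Put $\hat\beta_j=B-S_{n_j}/n$ under the pathwise constraint, and $\hat\beta_j=\infty$ otherwise.

*Typical input sequences are safe.* Given $M$ and $Y^{n_j}$, the rest of the encoder is a strategy with budget $n\hat\beta_j$. Applying (4) to each message gives
$$\mathbb E_\theta\Big[J_{n-n_j}\big(n\hat\beta_j,\ n\mathbf E+L^\theta_{n_j}\big)\Big]\le\sum_{\theta'}e^{nE_{\theta'}}\varepsilon_{\theta',n}\le e^{o(n)}.$$
By Markov's inequality, the random variable in brackets is at most $e^{n\eta}$ with probability tending to one. Combine this with Theorem 1(a) and with Azuma's inequality for the martingale of Section II-C. With probability tending to one,
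$$v\Big(1-\tfrac jk,\ \hat\beta_j,\ \mathbf E-\tfrac1k\sum_{r\le j}\Delta_\theta(\hat{\mathsf P}_r)\Big)\le3\eta,\qquad j=0,\dots,k.\tag{13}$$

*Selecting types.* Let $\mathcal A$ be the event that (13) holds, decoding is correct, and $S_n\le n(B+\eta)$. Under the expected constraint, the last condition has probability at least $\eta/(B+\eta)$. Under the pathwise constraint, it always holds. Thus $\mathbb P_\theta[\mathcal A]\ge\gamma$ for some $\gamma>0$ and all large $n$. In the pathwise case, this needs only $\limsup_nP_{\mathrm e,n}<1$.

By type counting, there are deterministic types $\mathsf P_1,\dots,\mathsf P_k$, depending on $n$, such that
$$\mathcal A'=\mathcal A\cap\{\hat{\mathsf P}_j=\mathsf P_j\text{ for all }j\}$$
has probability at least $\gamma(n+1)^{-k|\mathcal X|}$.

*Bounding the rate.* For $i$ in the $j$-th piece, let $q_i=(1-\eta)\mathsf P_jU_\theta+\eta/|\mathcal Z|$. Define
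$$\imath=\sum_i\log\frac{U_\theta(Z_i|X_i)}{q_i(Z_i)},\qquad \bar\imath=\sum_iD(U_\theta(\cdot|X_i)\|q_i).$$
The difference $\imath-\bar\imath$ is a sum of martingale differences, bounded by a constant that depends only on $\eta$ and $U_\theta$. So $\mathbb P_\theta[\imath>\bar\imath+n\eta]$ is exponentially small. On $\mathcal A'$, the bound $q_i\ge(1-\eta)\mathsf P_jU_\theta$ gives
$$\bar\imath+n\eta\le\Lambda:=\sum_j(n_j-n_{j-1})I(\mathsf P_j,U_\theta)-n\log(1-\eta)+n\eta.$$

Define an auxiliary law $\mathbb P'$ with the same encoder. Under it, $Z_i$ is drawn from $q_i$ independently of the message and the past. Then $Y_i$ is drawn from the conditional law $P^\theta_{Y|XZ}$, chosen arbitrarily where it is undefined.

Under $\mathbb P'$, the sequence $Z^n$ is independent of $M$, so decoding is correct with probability at most $1/|\mathcal M_n|$. On paths of positive probability under $\mathbb P_\theta$, we have $\mathbb P_\theta=e^{\imath}\,\mathbb P'$. Hence, for large $n$,
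$$\tfrac\gamma2(n+1)^{-k|\mathcal X|}\le\mathbb P_\theta[\mathcal A',\ \imath\le\Lambda]\le e^\Lambda/|\mathcal M_n|.\tag{14}$$

*Passing to the limit.* Let $n\to\infty$ and then $\eta\to0$, along subsequences on which the $k$ distributions converge. The limits form a piecewise constant schedule. By (13), (14) and the definition of $\mathcal A$, it satisfies (9) and the cost condition in (8). It also satisfies the condition on $v$ at every $t=j/k$.

Now let $k\to\infty$. Lemma 1 in the Appendix and the continuity of $v$ give a $\theta$-safe schedule satisfying (9). The same lemma shows that the set of pairs $(R,\mathbf E)$ admitting such schedules is closed. The conclusion therefore extends to the closure of the achievable set. ∎

## V. Trade-off for a Binary Parameter

Let $\Theta=\{0,1\}$ and $E_0,E_1>0$, and write $D_\theta(P)=D(W_\theta\|W_{\bar\theta}|P)$. By Theorem 1(c), the exponents are achievable without a message or a cost constraint exactly when
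$$(1-s)E_0+sE_1\le c_0(s)\quad\text{for some }s\in[0,1].\tag{15}$$
When (15) holds, define
$$\sigma_\theta=\max\{s:(1-s)E_\theta+sE_{\bar\theta}\le c_\theta(s)\}\in(0,1).$$
For $t\in[0,1]$, let $s_\theta(t)$ be the largest minimizer over $s\in[\sigma_\theta,1]$ of
$$g_s(t)=\frac{(1-s)E_\theta+sE_{\bar\theta}-(1-t)c_\theta(s)}{s},$$
and put
$$d_\theta(t)=\frac{c_\theta(s_\theta(t))}{s_\theta(t)}.$$
The nonincreasing function $d_\theta$ specifies how much divergence the input should supply at each time.

**Theorem 3.** In the setting of Section II, let $\Theta=\{0,1\}$, $E_0,E_1>0$ and $R\ge0$. Then $(R,E_0,E_1)\in\mathcal R_{\mathrm e}$ if and only if (15) holds and
$$R\le\min_\theta\ \inf_{\lambda\ge0}\Big\{\lambda B+\int_0^1\max_{P:\,D_\theta(P)\ge d_\theta(t)}\big[I(P,U_\theta)-\lambda b(P)\big]\,dt\Big\}.\tag{16}$$
Without a cost constraint, (16) becomes
$$R\le\min_\theta\int_0^1\max_{P:\,D_\theta(P)\ge d_\theta(t)}I(P,U_\theta)\,dt.$$

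At capacity the result takes a simple form.

**Corollary 2.** Let $\Theta=\{0,1\}$, and let $U_0=U_1=U$ have linearly independent rows. Let $P^\star$ attain the capacity $R^\star$ under the budget $B$. The largest $E$ with $(R^\star,E,E)\in\mathcal R_{\mathrm e}$ is
$$\min_\theta\max_{s\in[0,1]}\min\{c_\theta(s),\ sD_\theta(P^\star)\}.$$

Without feedback, the corresponding value given by (1) is $C(W_0\|W_1|P^\star)$.

**Example 1.** We revisit [1, Example 1] under the maximum error criterion. Here $Z=X\oplus N_Z$ and $Y=\theta X\oplus N_Y$, where the noises are Bernoulli with parameters $p,q\in(0,\frac12)$. The cost is $b(x)=x$, with $B\in[\frac12,1]$. For both values of $\theta$,
$$c_\theta(s)=-\log\big(q^s(1-q)^{1-s}+q^{1-s}(1-q)^s\big),\qquad D_\theta(\mathrm{Bern}(\rho))=\rho D_q,$$
where $D_q=(1-2q)\log\frac{1-q}q$. Put $C_q=c_\theta(\frac12)$. For $p=q=0.1$, we have $C_q\approx0.5108$, $D_q\approx1.7578$ and $R^\star\approx0.368$.

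First let $B=1$, so that there is no constraint. For $0<E\le C_q$, Theorem 3 gives the optimal rate
$$\int_0^1\big[H\big(p+(1-2p)\rho(t)\big)-H(p)\big]dt,\qquad \rho(t)=\max\{\tfrac12,\ d_0(t)/D_q\},$$
where $H$ is the binary entropy. At $E=C_q$ we have $\sigma_0=\frac12$, and hence $d_0(t)\le2C_q$. For $q=0.1$ this gives $\rho(t)<0.582$. Together with Corollary 2, we obtain the following values for $p=q=0.1$.

| | Bounds (1) and (2) | Optimal feedback codes |
|---|---|---|
| Exponent at $R=R^\star$ | $0.2554$ | $0.4996$ |
| Rate at $E=C_q$ | $0$ | more than $0.359$ |

Now impose the pathwise constraint. Echoes of the letter $0$ have the same law under both parameter values, so $v(\tau,\beta,a)=v(\min\{\tau,\beta\},\infty,a)$. Pathwise safety is therefore safety for the expected constraint, together with $v(\beta(t),\infty,a(t))\le0$ for all $t$.

Let $u$ be the cost spent by time $t$. Taking $s=\frac12$ in Theorem 1(c) and using $C_q\le D_q/2$ gives
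$$v(B-u,\infty,a(t))\le E-\tfrac12uD_q-(B-u)C_q\le E-BC_q,$$
with equality at $t=0$. Hence $(R,E,E)\in\mathcal R_{\mathrm p}$ exactly when $(R,E,E)\in\mathcal R_{\mathrm e}$ and $E\le BC_q$.

For $q=0.1$ and $\frac12\le B\le0.977$, the value $BC_q$ is below the exponent in Corollary 2. The pathwise region is then the whole rectangle $[0,R^\star]\times[0,BC_q]$. Without feedback, there is a trade-off for every $B>\frac12$ [1].

### A. Proof of Theorem 3

Fix $\theta$, and drop it from $c_\theta$, $\sigma_\theta$, $s_\theta$ and $d_\theta$. Let $D^\star=\max_xD_\theta(x)>0$.

By strict Jensen's inequality, $\max_xc_{\theta\bar\theta}(s|x)<sD^\star$ for $s>0$. Each value $c(s)$ is a convex combination of values of this maximum at points with mean $s$. Hence $c(s)<sD^\star$ for $s>0$ as well. By concavity, $c(s)/s$ is nonincreasing.

*1) The safety condition.* Apply Theorem 1(c) to (8). The choice $s=0$ cannot meet the condition, since $E_\theta>0$. So a schedule is safe exactly when it meets the budget and
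$$\int_0^tD_\theta(P(u))\,du\ge G(t):=\min_{0<s\le1}g_s(t)\quad\text{for all }t.\tag{17}$$
The minimum is attained because $g_s(t)\to\infty$ as $s\to0$. At $t=0$, condition (17) is (15), which we assume from now on.

*2) A concave majorant of $G$.* Let $F(t)=\min_{\sigma\le s\le1}g_s(t)$ and $\kappa=c(\sigma)/\sigma$. By the definition of $\sigma$, we have $g_\sigma(t)=\kappa t$, and $g_s(0)>0$ for $s>\sigma$. Thus $F$ is concave, $F(0)=0$, and $G(t)\le F(t)\le\kappa t$.

The number $d(t)$ is the slope of an affine function that supports $F$ at $t$. Hence $d$ is nonincreasing, and
$$F(t)=\int_0^td(u)\,du,\qquad 0\le d(t)\le\kappa<D^\star.$$

Let $t^\star=\max\{t:F(t)=\kappa t\}$. Then $d=\kappa$ on $[0,t^\star)$. Also $t^\star<1$, because $F(1)=E_{\bar\theta}<\kappa$. With $r=1/s$,
$$g_s(t)=(r-1)E_\theta+E_{\bar\theta}-(1-t)\,r\,c(1/r),$$
which is convex in $r$. For $t>t^\star$, some $s>\sigma$ has $g_s(t)<g_\sigma(t)$. Convexity then forces $g_{s'}(t)\ge g_\sigma(t)$ for all $s'<\sigma$, so $F(t)=G(t)$. By continuity, every schedule satisfying (17) has
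$$\int_0^t\big[D_\theta(P(u))-d(u)\big]du\ge0\quad\text{for }t\in[t^\star,1].\tag{18}$$

*3) Optimization for a fixed multiplier.* For $\lambda\ge0$ and $\delta\le D^\star$, let
$$h(\delta)=\max_{P:\,D_\theta(P)\ge\delta}\big[I(P,U_\theta)-\lambda b(P)\big].$$
This function is concave and nonincreasing. Let $w(t)$ be minus its right derivative at $d(t)$. Since $\kappa<D^\star$, the function $w$ is bounded. It is also non-negative, nonincreasing, and constant on $[0,t^\star)$. For any schedule,
$$I(P(t),U_\theta)-\lambda b(P(t))\le h\big(D_\theta(P(t))\big)\le h(d(t))-w(t)\big[D_\theta(P(t))-d(t)\big].$$

Suppose the schedule satisfies (17). Each nonempty level set $\{w>r\}$ is an interval from $0$ to a point of $[t^\star,1]$. By (18),
$$\int_0^1w(t)\big[D_\theta(P(t))-d(t)\big]dt=\int_0^\infty\!\int_{\{w>r\}}\big[D_\theta(P(t))-d(t)\big]dt\,dr\ge0.$$
It follows that
$$\int_0^1\big[I(P(t),U_\theta)-\lambda b(P(t))\big]dt\le\int_0^1h(d(t))\,dt.\tag{19}$$

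To see that (19) is tight, cut $[0,1]$ into $k$ equal intervals. On the $j$-th interval, use a distribution attaining $h(d((j-1)/k))$. This schedule satisfies (17), because $d$ is nonincreasing and $F\ge G$. Its value is a Riemann sum of the bounded monotone function $h\circ d$, and so tends to the right side of (19).

*4) Removing the multiplier.* Let $\mathcal S$ be the set of pairs $(r,\beta)$ such that some schedule satisfying (17) has $\int I(P(t),U_\theta)\,dt\ge r$ and $\int b(P(t))\,dt\le\beta$. This set is nonempty and convex, and it is closed by Lemma 1.

A point outside $\mathcal S$ is therefore strictly separated from it by a functional $\mu r-\lambda\beta$ with $\mu,\lambda\ge0$. Since $r$ is bounded above on $\mathcal S$, we may take $\mu>0$. By step 3, $(R,B)\in\mathcal S$ exactly when
$$R-\lambda B\le\int_0^1h(d(t))\,dt\quad\text{for every }\lambda\ge0.$$
Applying Theorem 2 to both values of $\theta$ gives (16). ∎

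### B. Proof of Corollary 2

Let $E>0$. The rows of $U$ are linearly independent, so $I(\cdot,U)$ is strictly concave. A schedule that meets the budget and has rate $R^\star$ must therefore equal $P^\star$ almost everywhere.

We claim that this schedule is $\theta$-safe exactly when (15) holds and $D_\theta(P^\star)\ge\kappa$. Sufficiency follows from $G(t)\le\kappa t$. For necessity, (18) gives $D_\theta(P^\star)\ge F(t)/t$ for $t>t^\star$, and $F(t)/t\to\kappa$ as $t\downarrow t^\star$. When $t^\star=0$, this limit holds because $\sigma$ is the only minimizer at $t=0$, so that $s(t)\to\sigma$.

For equal exponents, $\kappa=E/\sigma$, and $\sigma$ is the largest $s$ with $c(s)\ge E$. The condition thus says that some $s$ satisfies both $c_\theta(s)\ge E$ and $sD_\theta(P^\star)\ge E$. Requiring this for both values of $\theta$ gives the formula. ∎

## VI. Conclusion

With echo feedback, the input sent along typical echoes only has to keep the target exponents within reach of a switch to probing. This condition is necessary and sufficient for any finite parameter set, and it can be optimized explicitly for two channels under an expected cost constraint or none.

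For larger parameter sets or general pathwise costs, our description retains the function $v$, which the recursion $\Gamma_k$ approximates within $O(1/k)$. We have also required only that the decoding error vanish. Demanding a positive decoding exponent would limit how often the message may be dropped, and we leave that three-way trade-off open.

## Appendix: Compactness of Schedules

**Lemma 1.** Every sequence of schedules has a subsequence $(P^k)$ and a schedule $P$ such that $\int_0^tP^k(u)\,du\to\int_0^tP(u)\,du$ uniformly in $t$ and, for every channel $U$,
$$\limsup_k\int_0^1I(P^k(t),U)\,dt\le\int_0^1I(P(t),U)\,dt.$$

*Proof.* The cumulative integrals are 1-Lipschitz, so a subsequence converges uniformly by the Arzelà–Ascoli theorem. The limit is Lipschitz, and its difference quotients are probability distributions. Its derivative, which exists almost everywhere, defines $P$.

Cut $[0,1]$ into $j$ equal intervals. Let $\bar P^k_j$ and $\bar P_j$ be the step functions obtained by averaging $P^k$ and $P$ over each interval. By concavity and continuity of $I(\cdot,U)$,
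$$\int_0^1I(P^k(t),U)\,dt\le\int_0^1I(\bar P_j^k(t),U)\,dt\ \xrightarrow{k\to\infty}\ \int_0^1I(\bar P_j(t),U)\,dt.$$
As $j\to\infty$, we have $\bar P_j\to P$ almost everywhere. Bounded convergence completes the proof. ∎

## References

[1] H. Wu and H. Joudeh, "On joint communication and channel discrimination," arXiv:2202.01112, 2022.

[2] H. Joudeh and F. M. J. Willems, "Joint communication and binary state detection," *IEEE J. Sel. Areas Inf. Theory*, vol. 3, no. 1, 2022.

[3] H. Wu and H. Joudeh, "Joint communication and channel discrimination," arXiv:2208.07450, 2022.

[4] M.-C. Chang, S.-Y. Wang, T. Erdoğan and M. R. Bloch, "Rate and detection-error exponent tradeoff for joint communication and sensing of fixed channel states," arXiv:2210.07963, 2022.

[5] D. Seo and S. H. Lim, "Integrated communication and binary state detection under unequal error constraints," arXiv:2501.18911, 2025.

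[6] M. Ahmadipour, M. Wigger and S. Shamai, "Strong converse for bi-static ISAC with two detection-error exponents," *Proc. Int. Zurich Seminar on Information and Communication*, 2024.

[7] S. Khabbazi Oskouei and S. Mancini, "Joint classical communication and quantum channel sensing," arXiv:2612.36380, 2026.

[8] T. Sturma and M. Wigger, "Typicality with feedback," arXiv:2507.16384, 2025.

[9] M.-C. Chang, S.-Y. Wang and M. R. Bloch, "Sequential joint communication and sensing of fixed channel states," *Proc. IEEE Inf. Theory Workshop*, 2023.

[10] I. Papoutsidakis and G. C. Alexandropoulos, "On the rate-exponent region of integrated sensing and communications with variable-length coding," arXiv:2501.14452, 2025.

[11] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inf. Theory*, vol. 55, no. 8, 2009.

[12] S. Nitinawarat, G. K. Atia and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Autom. Control*, vol. 58, no. 10, 2013.

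[13] J. Komiyama, T. Tsuchiya and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," arXiv:2206.04646, 2022.

[14] S. Vijayan, "Towards minimax optimal algorithms for active simple hypothesis testing," arXiv:2504.19014, 2025.

[15] A. Lalitha and T. Javidi, "Reliability of sequential hypothesis testing can be achieved by an almost-fixed-length test," arXiv:1605.04851, 2016.

[16] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[17] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[18] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.
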